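\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\setlist[enumerate]{itemsep=3pt,topsep=5pt,label=\emph{(\alph*)}}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ReLU}{ReLU}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\RP}{\mathbb{RP}}
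\newcommand{\CP}{\mathbb{CP}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\newcommand{\cl}[1]{\langle #1\rangle}

\title[Pachner Invariance of Equivariant Neural Networks]{Pachner Invariance of Equivariant Neural Networks: Euler Characteristic or Logarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which invariants of a closed triangulated manifold an equivariant neural network can compute. At polynomial size and sublogarithmic depth they are exactly the functions of the Euler characteristic, in every dimension and with arbitrary activations and hidden permutation representations. Logarithmic depth gives every invariant of connected manifolds. To treat bounded vertex degrees, we prove that two closed smooth manifolds have triangulations with the same multiset of vertex links if and only if their Euler characteristics agree, together with their Pontryagin numbers in the oriented case. For bounded degrees, giving up equivariance makes the unoriented bordism class computable at constant depth, and every further invariant of unoriented manifolds is hard for logarithmic space.
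\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section*{Introduction}

A triangulated $d$-manifold on $n$ vertices is a list of $(d+1)$-element subsets, so it is a natural input for an $S_n$-equivariant network. After developing a degree-by-degree theory of layers on subset features, Shayestehfar \cite{Sha26} proposes using such networks to classify manifolds. As that paper points out, relabelling is then only part of the symmetry. The prediction must also survive Pachner moves, which connect any two triangulations of a closed piecewise-linear (PL) manifold \cite{Pac91}. We determine what a network with this property can compute, however the invariance is enforced.

Surfaces already show one success and one failure. The Euler characteristic of a closed triangulated surface is
\[
\chi=\sum_v\Bigl(1-\frac{\deg v}{6}\Bigr),
\]
which a very small network computes. On the other hand, the torus and the Klein bottle are both quotients of the triangular lattice. When the quotients are large and have equally many vertices, no count of small neighbourhoods tells them apart.

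This failure seems to rely on a common covering space, and most pairs of manifolds have none. We show that it nevertheless occurs for \emph{every} pair with the same Euler characteristic. For instance, it occurs for $S^3$ and any other closed $3$-manifold.

\subsection*{Euler characteristic or everything}

Our networks alternate equivariant affine maps with coordinatewise activations on permutation representations of $S_n$. The weights, activations and representations may all depend on $n$.

Let $M$ and $M'$ be closed PL $d$-manifolds with $\chi(M)=\chi(M')$. For every large $n$, Theorem~\ref{thm:lower} gives $n$-vertex triangulations of $M$ and $M'$ with the following property. If a network of depth $\ell$ distinguishes them, and its coordinate orbits have size at most $n^t$ for an integer $t\ge d+1$, then
\begin{equation}\label{eq:intro}
(5t)^{\ell+1}>c\,n^{1/d}.
\end{equation}
Here $c>0$ depends only on the two manifolds, and the number of channels is unrestricted. Likewise, an $S_n$-invariant polynomial which distinguishes them has degree greater than $cn^{1/d}$.

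The dependence on depth is sharp up to a constant factor. Networks of size $n^{O(t)}$ and depth $O(1+\log n/\log t)$ compute every invariant of connected manifolds, given a suitable last activation (Theorem~\ref{thm:upper}). At polynomial size there are thus only two kinds of invariant:
\begin{enumerate}
\item functions of $\chi$, for which depth three is enough;
\item all others, for which the required depth is $\Theta(\log n)$.
\end{enumerate}
At a fixed depth $\ell\ge4$, the second kind requires size $\exp(n^{\Theta(1/\ell)})$.

\subsection*{Manifolds with the same vertex links}

The triangulations used for \eqref{eq:intro} have one vertex of large degree. Removing it leads to a question in topology: when can two closed manifolds be triangulated with the same multiset of vertex links? For smooth manifolds, and so for all PL manifolds of dimension at most seven, Theorem~\ref{thm:closed} gives the answer:
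\[
\text{this is possible}\quad\Longleftrightarrow\quad\chi(M)=\chi(M').
\]
If orientations are recorded, the Pontryagin numbers must agree as well, and there is no other condition.

Cutting and pasting reduces the question to bordism, so one expects the Stiefel--Whitney numbers to appear. They do not. A bundle with structure group $\Z/2$ can be given the same vertex links as the trivial bundle, and we show that the resulting relations remove all the remaining bordism information. For example, $\RP^4$ and $\RP^2\times\RP^2$ can be triangulated with the same links.

\subsection*{What does equivariance cost?}

One can break the symmetry, for instance with positional encodings. We model the resulting networks by threshold circuits of constant depth and polynomial size. On triangulations of bounded degree, these compute $\chi$ and the unoriented bordism class. Theorem~\ref{thm:hard} shows that every invariant not determined by these two is hard for logarithmic space.

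The table summarises the classification for closed connected manifolds at polynomial size. In each row, the computable invariants are exactly the functions of the listed data.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Model & Triangulations & Data\\
\midrule
equivariant, depth $o(\log n)$ & all, oriented or not & $\chi$\\
equivariant, depth $o(\log n)$ & bounded degree, unoriented & $\chi$\\
equivariant, depth $o(\log n)$ & bounded degree, oriented & $\chi$, Pontryagin numbers\\
equivariant, depth $O(\log n)$ & all, oriented or not & the manifold\\
threshold, constant depth & bounded degree, unoriented & $\chi$, bordism class\\
\bottomrule
\end{tabular}
\end{center}

\noindent The second and third rows concern smooth manifolds. The last row assumes that logarithmic space is not contained in non-uniform $\mathsf{TC}^0$; the others are unconditional.

\subsection*{Relation to existing work and scope}

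The closest result on networks is due to Eitan et al.\ \cite{Eit25}. They use covering spaces to produce pairs of complexes on which higher-order message passing misses properties such as orientability and homology. Our lower bound applies to all pairs with equal Euler characteristic and to all hidden permutation representations, at the price of a depth restriction which we show to be necessary. Logical descriptions of topological networks are given in \cite{ASG26}, and learning from triangulations is studied experimentally in \cite{Bal25,Sch26}.

In topology, Levitt \cite{Lev92} characterised $\chi$ among real homotopy invariants of complexes given by sums over vertex links. Yu \cite{Yu10} did so among invariants of manifolds determined by face numbers. Levitt and Rourke \cite{LR78} proved that characteristic classes have local formulae once the vertices are ordered, and that rational classes need no ordering. Gaifullin \cite{Gai04,Gai08} identified the rational local invariants which change sign with the orientation as the Pontryagin numbers, and studied which multisets of links occur. These results on links are linear and cannot detect torsion. A network may apply any function to its counts, so we need exact equality of multisets, and torsion is the main issue.

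Several tools are borrowed. The handle calculations follow the theory of cutting and pasting \cite{KKNO73}. The bordism generators come from Stong \cite{Sto73} and Wall \cite{Wal60}. The passage from neighbourhoods to networks is a quantitative form of Hanf locality \cite{FSV95,HLN99}, combined with the method of supports for symmetric circuits \cite{AD17,DW20}; compare the logarithmic lower bound for connectivity in \cite{Ete97}. The upper bound adapts ideas from planar graph isomorphism \cite{GV06,DLN08}.

All statements concern expressivity in the worst case over triangulations.

\subsection*{Organisation}

Section~\ref{sec:prelim} fixes the model and shows how to pass from equal links to equal large neighbourhoods. Section~\ref{sec:paste} treats manifolds with boundary, and Section~\ref{sec:closed} treats closed manifolds. Section~\ref{sec:depth} proves the depth bounds, and Section~\ref{sec:hard} drops equivariance. Two proofs are deferred to Appendix~\ref{app:proofs}.

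\section{Preliminaries}\label{sec:prelim}

Fix $d\ge2$. Manifolds are compact, PL and of dimension $d$ unless we say otherwise, and those compared in the theorems are nonempty. A \emph{triangulation} is a finite simplicial complex PL homeomorphic to the manifold. Its $d$-simplices are \emph{facets} and its $(d-1)$-simplices are \emph{ridges}. Smooth manifolds carry the PL structure of their smooth triangulations. We use the standard theory of collars, regular neighbourhoods and handles \cite{Hud69,RS72}.

Until Section~\ref{sec:hard} we treat the \emph{unoriented} and \emph{oriented} settings together. In the second, manifolds, facets and vertex links are oriented, and isomorphisms respect these orientations.

\subsection{Censuses}
We begin with the local counts that two triangulations will share.

\begin{definition}
The \emph{census} of a triangulation $T$ is
\[
\lambda(T)=\sum_{v}[\lk_Tv],
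\]
an element of the free abelian group on isomorphism types of links.

Let $\bu$ be a tuple of vertices in a complex $K$. Its \emph{$R$-type} $\tp_R(\bu)$ is the isomorphism type of the subcomplex induced on the vertices within graph distance $R$ of some entry of $\bu$, with the entries marked. The \emph{$R$-census} is $\lambda_R(K)=\sum_v[\tp_R(v)]$.
\end{definition}

The $R$-census determines the censuses of smaller radius. Sharing each simplex equally among its vertices shows that $\lambda$ determines $\chi$:
\begin{equation}\label{eq:euler}
\chi(T)=\sum_v\ \sum_{\tau\in\lk v}\frac{(-1)^{|\tau|}}{|\tau|+1}.
\end{equation}
Here $|\tau|$ is the number of vertices of $\tau$, and the empty simplex is included.

\subsection{Networks on triangulations}
A closed triangulation $T$ with vertex set $[n]$ is encoded by $x_T\in H_0=\R^{[n]^{d+1}}$. The coordinate $x_T(f)$ vanishes unless the entries of $f$ form a facet. In that case it is $1$ in the unoriented setting, and the orientation sign of $f$ in the oriented setting. The unoriented input is thus a vector in the subset representation $V_{n,d+1}$ of \cite{Sha26}.

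\begin{definition}
An \emph{equivariant network of depth $\ell$} is a map
\[
F=A_\ell\circ\sigma_\ell\circ A_{\ell-1}\circ\dots\circ\sigma_1\circ A_0.
\]
Here $H_j=\R^{\cB_j}$ is a permutation representation of $S_n$ for $1\le j\le\ell$, the space $H_{\ell+1}=\R$ is trivial, and $A_j:H_j\to H_{j+1}$ is affine and equivariant. On each orbit of $\cB_j$, the map $\sigma_j$ applies an arbitrary function $\R\to\R$ coordinatewise. The \emph{size} of $F$ is $\sum_j|\cB_j|$, and its \emph{orbit size} is the largest cardinality of an orbit in any $\cB_j$.
\end{definition}

This includes networks on subset features and invariant graph networks \cite{Mar19}. Since a product is a difference of squares, it also includes message passing by sums and attention without positional encodings, after multiplying the depth by a constant.

An \emph{invariant} is a real function $I$ on a set of PL homeomorphism classes of closed manifolds. A sequence of networks $F_n$ \emph{computes} $I$ if $F_n(x_T)=I(M)$ for all large $n$ and all triangulations $T$ on $[n]$ of manifolds $M$ in the domain of $I$. By Pachner's theorem, any sequence whose output is unchanged by Pachner moves computes an invariant.

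\subsection{From links to large neighbourhoods}
We need a fine subdivision which does not depend on an ordering of the vertices.

\begin{definition}
Let $T$ have vertex set $V$, and let $m\ge1$. The vertices of $T^{[m]}$ are the points $x\in\{0,\dots,m\}^V$ with $\supp x\in T$ and $\max_vx_v=m$. A set of vertices is a simplex if it is a chain in the coordinatewise order and any two of its members differ by at most one in each coordinate.
\end{definition}

For each facet $\sigma$ and each $v\in\sigma$, the points of $[0,m]^\sigma$ with $x_v=m$ form a $d$-cube. The complex $T^{[m]}$ is the Freudenthal triangulation of the union of these cubes. Up to scale this union does not depend on $m$, and $T^{[1]}$ is the barycentric subdivision $\sd T$. Hence $T^{[m]}$ triangulates the same manifold as $T$. Its vertex degrees are bounded independently of $m$, and its number of vertices is a polynomial of degree $d$ in $m$.

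\begin{lemma}\label{lem:subdivide}
If $\lambda(T)=\lambda(T')$, then $T^{[m]}$ and $T'^{[m]}$ have the same census, and the same $R$-census for every $R<m$.
\end{lemma}

\begin{proof}
Let $x$ be a vertex with $x_v=m$, and let $S=v*\lk v$. The largest member of a simplex containing $x$ has $v$ in its support, so the simplex lies in $S^{[m]}$. Every vertex $y$ within distance $R<m$ of $x$ has $y_v>0$, and so also lies in the induced subcomplex $S^{[m]}$. Thus both $\lk x$ and $\tp_R(x)$ can be computed in $S^{[m]}$. Now
\[
\lambda_R(T^{[m]})=\sum_{v\in V}\ \sum_{x:\,x_v=m}\frac{[\tp_R(x)]}{\#\{u:x_u=m\}},
\]
and the inner sum depends only on the isomorphism type of $\lk v$. The same formula holds for links.
\end{proof}

\begin{proposition}\label{prop:amplify}
Suppose that $M$ and $M'$ have triangulations with the same census. There is $c_0>0$ such that, for every large $n$, they have $n$-vertex triangulations with the same $R$-census for all $R\le c_0n^{1/d}$. The vertex degrees are bounded independently of $n$.
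\end{proposition}

\begin{proof}
Let $\lambda(T)=\lambda(T')$, and let $\nu(m)$ be the common number of vertices of $T^{[m]}$ and $T'^{[m]}$. Choose $m$ with $\nu(m)\le n<\nu(m+1)$. Then $m$ has order $n^{1/d}$ and $n-\nu(m)=O(m^{d-1})$.

Identify one cube of each complex with $[0,m]^d$, ordering the coordinates positively in the oriented setting. The number of facets in $[m/3,2m/3]^d$ has order $m^d$. Choose $n-\nu(m)$ of them, and in both complexes subdivide each chosen facet from a new interior vertex. For $R\le m/10$, every $R$-neighbourhood which is created or changed lies in the interior of the cube. The two $R$-censuses therefore change by the same amount, and they were equal by Lemma~\ref{lem:subdivide}.
\end{proof}

\section{Cutting and pasting}\label{sec:paste}

Having triangulations with the same census is not obviously a transitive relation on manifolds. We replace it by a stabilised relation which takes values in a group, and then show that the stabilisation can be undone.

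\subsection{The census group}
There are two versions. In the \emph{closed theory}, all manifolds are closed and a \emph{blank} is a triangulated $d$-sphere. In the \emph{relative theory}, boundaries are allowed and a blank is a triangulated $d$-ball. The three lemmas in this section hold in both.

\begin{definition}
Write $T\sim T'$ if, for some $j,k\ge0$, there are disjoint unions $\Sigma$ and $\Sigma'$ of $k$ blanks each with
\begin{equation}\label{eq:stable}
\lambda(\sd^jT)+\lambda(\Sigma)=\lambda(\sd^jT')+\lambda(\Sigma').
\end{equation}
\end{definition}

By Lemma~\ref{lem:subdivide} we may increase $j$ in \eqref{eq:stable}, subdividing the blanks as well. Adding and subtracting such equations shows that $\sim$ is an equivalence relation, and that its classes form a cancellative monoid under disjoint union. This monoid embeds in its group of differences $\cA$. We write $\cl T\in\cA$ for the class of $T$. By \eqref{eq:euler}, the Euler characteristic is a homomorphism $\cA\to\Z$.

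Blanks allow the effect of a retriangulation to be moved from one manifold to another.

\begin{lemma}\label{lem:invariance}
The class $\cl T$ depends only on the manifold $M$ triangulated by $T$.
\end{lemma}

\begin{proof}
First let $T$ and $T'$ be triangulations of $M$ which both contain a $d$-ball $B$ as a subcomplex, and which agree on the closure of $M\setminus B$. Let $N$ and $N'$ be the simplicial neighbourhoods of $B$ in $\sd^2T$ and $\sd^2T'$. They are regular neighbourhoods of a collapsible polyhedron, hence balls. A vertex in $B$ has the same link in $N$ as in $\sd^2T$, and likewise for $T'$. A vertex outside $B$ has the same link in $\sd^2T$ as in $\sd^2T'$, and, if it lies in $N$, the same link in $N$ as in $N'$. Therefore
\[
\lambda(\sd^2T)+\lambda(N')=\lambda(\sd^2T')+\lambda(N).
\]
This gives $T\sim T'$ in the relative theory. In the closed theory, $\partial N=\partial N'$ is disjoint from $B$. Coning it off turns $N$ and $N'$ into spheres and changes their censuses equally, so again $T\sim T'$.

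Now let $U$ be any subdivision of $T$. List the simplices of $T$ as $\sigma_1,\dots,\sigma_q$ in order of increasing dimension. Let $U_i$ agree with $U$ on $\sigma_1,\dots,\sigma_i$, and subdivide each later simplex by coning its subdivided boundary from the barycentre. Then $U_0=\sd T$ and $U_q=U$. The first paragraph applies to $U_{i-1}$ and $U_i$, with $B$ the closed star of $\sigma_i$ in $T$. Hence $\sd T\sim U$.

Any two triangulations $T,T'$ of $M$ have isomorphic subdivisions. So $\sd T\sim\sd T'$, which implies $T\sim T'$.
\end{proof}

From now on we write $\cl M$ for this class. The blanks can be absorbed by connected sums.

\begin{lemma}\label{lem:realise}
Let $\cl M=\cl{M'}$, where $M$ and $M'$ are nonempty and, in the relative theory, have nonempty boundary. Then they have triangulations with the same census.
\end{lemma}

\begin{proof}
Choose triangulations with $\lambda(T\sqcup\Sigma)=\lambda(T'\sqcup\Sigma')$, where $\Sigma$ and $\Sigma'$ consist of $k$ blanks each. Identify one facet of $T$, one of $T'$ and one of each blank with a standard simplex $\Delta$. Fix a ridge $\rho$ of $\Delta$, and in the relative theory arrange that it corresponds to a boundary ridge each time. In the oriented setting, make the identifications positive for $T,T'$ and negative for the blanks. This can be achieved by exchanging two vertices of $\rho$.

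For large $m$, choose pairwise disjoint simplices $\delta_1,\dots,\delta_k$ of $\Delta^{[m]}$. In the closed theory they are facets in the interior of $\Delta$, and in the relative theory they are ridges in the interior of $\rho$. Apply the subdivision $(\cdot)^{[m]}$ everywhere, which preserves the equality of censuses. Then glue the $i$th blank of $\Sigma$ to $T^{[m]}$ along $\delta_i$, deleting the interior of $\delta_i$ in the closed theory. Do the same for $\Sigma'$ and $T'^{[m]}$.

These are connected sums with spheres or boundary connected sums with balls, so the results triangulate $M$ and $M'$. Only the links of vertices of the $\delta_i$ change. Those links lie in the copies of $\Delta^{[m]}$, so the two censuses change by the same amount.
\end{proof}

\subsection{Exchanging pieces}
The next identity is the basic rule for calculating in $\cA$.

\begin{lemma}\label{lem:exchange}
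Let a compact $(d-1)$-manifold $Y$ be embedded in the boundary of each of $A,A',C,C'$. In the closed theory, assume that it is the whole boundary. In the oriented setting, assume that $A,A'$ induce one orientation on $Y$ and $C,C'$ the opposite one. Then
\[
\cl{A\cup_YC}+\cl{A'\cup_YC'}=\cl{A\cup_YC'}+\cl{A'\cup_YC}.
\]
\end{lemma}

\begin{proof}
Triangulate the four pieces so that they induce the same triangulation of $Y$. Fix a triangulation of the prism $Y\times[0,1]$ which restricts to this one at both ends and has no other vertices. Inserting the prism between two pieces does not change the glued manifold, since $Y$ has a collar in each piece. The link of a vertex now depends only on the piece containing it and on the prism. Both sides therefore have the same census.
\end{proof}

This already settles the case of manifolds with boundary.

\begin{theorem}\label{thm:boundary}
Two manifolds with nonempty boundary have triangulations with the same census if and only if they have the same Euler characteristic. This holds in both the unoriented and the oriented setting.
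\end{theorem}

\begin{proof}
Necessity follows from \eqref{eq:euler}. For the converse we work in the relative theory. Let $W_1$ be obtained from $W_0$ by attaching an $i$-handle along $Y=S^{i-1}\times D^{d-i}$, where $S^{-1}=\varnothing$. Apply Lemma~\ref{lem:exchange} with $A=W_0$, with $C$ the handle, and with $A'$ and $C'$ copies of $Y\times[0,1]$. It gives
\[
\cl{W_1}-\cl{W_0}=e_i,\qquad e_i:=\cl{D^d}-\cl{S^{i-1}\times D^{d-i+1}}.
\]
The classes in $e_i$ do not depend on orientations, since a disc factor can be reflected.

For $i<d$, the manifold $S^i\times D^{d-i}$ is a ball with one $i$-handle attached. Hence $e_{i+1}=\cl{D^d}-(\cl{D^d}+e_i)=-e_i$, and so $e_i=(-1)^i\cl{D^d}$. Summing over a handle decomposition shows that $\cl W=\chi(W)\cl{D^d}$ for every $W$. Lemma~\ref{lem:realise} completes the proof.
\end{proof}

Given closed manifolds with equal Euler characteristic, we can remove an open ball from each, apply the theorem, and cone off the boundaries. The resulting triangulations have the same vertex links, apart from the link of the cone point.

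\section{Closed manifolds with the same vertex links}\label{sec:closed}

We now ask when this one exception can be avoided. Classes in this section belong to the closed theory.

\subsection{Reduction to bordism}
The first step is the handle calculation of \cite{KKNO73}, together with one relation coming from coverings.

\begin{lemma}\label{lem:surgery}
If $W$ is a PL bordism from $M$ to $M'$, then
\[
\cl{M'}-\cl M=\chi(W,M)\,\cl{S^d}.
\]
Moreover, $\cl{S^d}=0$ when $d$ is odd.
\end{lemma}

\begin{proof}
An $i$-handle of $W$ replaces $S^{i-1}\times D^{d+1-i}$ by $D^i\times S^{d-i}$ in the level manifold. Compare this, using Lemma~\ref{lem:exchange}, with the same replacement in $S^d=\partial(D^i\times D^{d+1-i})$. We find that the class changes by
\[
e_i=\cl{S^i\times S^{d-i}}-\cl{S^d},
\]
whatever the attaching map. A cancelling pair of handles gives $e_i+e_{i+1}=0$, and $e_0=\cl{S^d}$. Summing over a handle decomposition proves the formula.

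Let $d$ be odd. Taking $M=\varnothing$ gives $\cl{\partial W}=\chi(W)\cl{S^d}$, and $W=S^{d+1}$ shows that $2\cl{S^d}=0$. It remains to find $W$ with $\chi(W)$ odd and $\cl{\partial W}=0$. If $d=4k-1$, take $W=\CP^{2k}$. If $d=4k+1$, take $W=D^2\times\CP^{2k}$. Its boundary is a double cover of itself, and lifting a triangulation to a double cover doubles the census. So $\cl{\partial W}=2\cl{\partial W}$, as required.
\end{proof}

Let $\Omega_*$ be the smooth bordism ring, unoriented or oriented according to the setting. The lemma gives a homomorphism
\begin{equation}\label{eq:beta}
\beta:\Omega_d\longrightarrow\cA/\Z\cl{S^d},\qquad[M]\longmapsto\cl M.
\end{equation}

\subsection{Untwisting bundles}
We next find relations in $\cA$ which do not come from cutting and pasting. Let $\widetilde B\to B$ be a double cover of a closed smooth manifold, with deck transformation $\iota$. Let $Z$ be a closed smooth manifold with a smooth involution $\tau$, which may have fixed points. In the oriented setting, assume that $B$ and $Z$ are oriented and that $\tau$ preserves orientation. Put
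\[
B\rtimes Z:=(\widetilde B\times Z)/(\iota,\tau).
\]

\begin{lemma}\label{lem:untwist}
If $\dim B+\dim Z=d$, then $\cl{B\rtimes Z}=\cl{B\times Z}$.
\end{lemma}

\begin{proof}
The free involutions $(\iota,\tau)$ and $(\iota,1)$ of $\widetilde B\times Z$ commute, so they generate a finite group. A closed manifold with a smooth action of a finite group has an equivariant smooth triangulation \cite{Ill78}. Let $X$ be such a triangulation. After barycentric subdivisions, both involutions move every vertex by distance at least three.

The two quotient maps are then injective on closed stars. So the quotients are simplicial complexes $T$ and $T'$, smoothly triangulating $B\rtimes Z$ and $B\times Z$, with
\[
2\lambda(T)=\lambda(X)=2\lambda(T').
\]
Censuses lie in a free abelian group, so $\lambda(T)=\lambda(T')$.
\end{proof}

The division by two takes place before we pass to $\cA$. It is possible because a single triangulation is invariant under both involutions.

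\begin{example}\label{ex:projective}
For $a,b\ge1$, let $E_{a,b}=\RP^a\rtimes\RP^b$, where the cover is $S^a\to\RP^a$ and $\tau$ changes the sign of one homogeneous coordinate. This is the projectivisation of the sum of the tautological line bundle and $b$ trivial line bundles. Hence
\[
\begin{gathered}
H^*(E_{a,b};\F_2)=\F_2[x,y]/\bigl(x^{a+1},\,y^b(x+y)\bigr),\\
w(E_{a,b})=(1+x)^{a+1}(1+y)^b(1+x+y).
\end{gathered}
\]
Put $m=a+b$. The class $x^iy^{m-i}$ evaluates to $1$ on $E_{a,b}$ for $i\le a$, and to $0$ for $i>a$. Let $s_m$ be the characteristic number given by the $m$th power sum of the Stiefel--Whitney roots. Then
\begin{equation}\label{eq:sm}
s_m(E_{a,b})\equiv b+\sum_{i=0}^a\binom mi\equiv b+\binom{m-1}a\pmod2.
\end{equation}
This is a case of a calculation in \cite{Sto73}. In particular, $E_{2,2}$ is not bordant to $\RP^2\times\RP^2$.
\end{example}

Let $J\subseteq\Omega_*$ be the subgroup generated by all differences $[B\rtimes Z]-[B\times Z]$. It is an ideal, since $Z$ may be multiplied by a manifold with the trivial involution. We can identify it completely.

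\begin{proposition}\label{prop:ideal}
In the unoriented setting, $J_d$ consists of the classes with even Euler characteristic. In the oriented setting, it is the torsion subgroup of $\Omega_d$.
\end{proposition}

\begin{proof}
We treat the unoriented setting here, and the oriented one in Appendix~\ref{app:wall}. By Thom's theorem \cite{Tho54}, $\Omega_*$ is a polynomial algebra over $\F_2$ with one generator in each positive dimension $m\ne2^k-1$. Any classes with $s_m=1$ can serve as generators.

We claim that for $m>2$ the generator can be chosen in $J$. Since $s_m(\RP^a\times\RP^b)=0$, it suffices to make \eqref{eq:sm} odd. If $m$ is even, take $a=m-2$ and $b=2$. If $m=2q+1$, then $q+1$ is not a power of two, so $\binom qj$ is even for some $0<j<q$. Take $a=2j$. Then $b$ is odd, while $\binom{2q}{2j}\equiv\binom qj$ is even.

It follows that $\Omega_*/J$ is spanned by the powers of $[\RP^2]$, all of which have odd Euler characteristic. The Euler characteristic modulo two is a bordism invariant, and it vanishes on $J$ because $\chi(B\rtimes Z)=\chi(B)\chi(Z)$. The statement follows.
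\end{proof}

\subsection{The classification}
We can now say exactly what the vertex links know about a smooth manifold.

\begin{theorem}\label{thm:closed}
Let $M$ and $M'$ be closed smooth $d$-manifolds.
\begin{enumerate}
\item They have triangulations with the same multiset of vertex links if and only if $\chi(M)=\chi(M')$.
\item Suppose that they are oriented. They have triangulations with the same multiset of oriented vertex links if and only if they have the same Euler characteristic and the same Pontryagin numbers.
\end{enumerate}
\end{theorem}

\begin{proof}
The census determines $\chi$ by \eqref{eq:euler}. Each Pontryagin number can be written as $\sum_v\phi(\lk v)$, for a rational-valued function $\phi$ on isomorphism types of oriented triangulated spheres \cite{LR78,Gai04}. This proves necessity.

Conversely, an oriented bordism class with vanishing Pontryagin numbers is torsion \cite{Tho54}. In both settings, Proposition~\ref{prop:ideal} therefore gives $[M]-[M']\in J_d$. The homomorphism \eqref{eq:beta} vanishes on $J_d$ by Lemma~\ref{lem:untwist}. Hence $\cl M-\cl{M'}=k\cl{S^d}$ for some $k\in\Z$. For odd $d$ this is zero by Lemma~\ref{lem:surgery}. For even $d$, applying $\chi$ gives $2k=0$. In either case Lemma~\ref{lem:realise} applies.
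\end{proof}

Each Stiefel--Whitney homology class has a very simple local formula \cite{HT72}. Theorem~\ref{thm:closed} shows that the vertex links still determine no Stiefel--Whitney number beyond the parity of $\chi$. Pontryagin numbers are determined, but only through global properties of the individual links.

\begin{corollary}
Let $\sum_v\phi(\lk v)$ be a formula for a Pontryagin number which is not identically zero. For every $R$, there are oriented triangulated $(d-1)$-spheres with the same $R$-census on which $\phi$ takes different values.
\end{corollary}

\begin{proof}
Choose $M$ on which the number is nonzero, and let $M'$ be $M$ with the opposite orientation. By Theorem~\ref{thm:boundary} and Lemma~\ref{lem:subdivide}, the complements of an open ball have triangulations $W$ and $W'$ with the same $(R+1)$-census. The link of a simplex shows whether it lies on the boundary, so $\partial W$ and $\partial W'$ have the same $R$-census. Cone off the boundaries. The vertices other than the cone points contribute equally to the two sums, so the cone points contribute differently.
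\end{proof}

\section{The depth of equivariant networks}\label{sec:depth}

An equivariant layer can sum over the whole complex, so it is not local in the usual sense. We show that it still extracts only local counts, and that each layer multiplies their radius by a controlled factor.

\subsection{Locality}
The following counting statement describes one layer. Its proof is in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
Let $R'=R+r(2R+1)$, and let $K,K'$ be complexes on $[n]$ with the same $R'$-census. Let $\bu$ in $K$ and $\bu'$ in $K'$ be tuples, possibly empty, with the same $R'$-type. Then for every type $\theta$,
\[
\#\{\bv\in[n]^r:\tp_R^K(\bu\bv)=\theta\}=\#\{\bv\in[n]^r:\tp_R^{K'}(\bu'\bv)=\theta\}.
\]
\end{lemma}

To handle arbitrary permutation representations we use a consequence of \cite[Theorem~5.2B]{DM96}. If $n>8$ and $r\le n/4$, then a subgroup of $S_n$ of index less than $\binom nr$ contains all even permutations which fix a certain set of $r$ points pointwise.

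\begin{proposition}\label{prop:local}
Let $d+1\le r\le n/4$, and let $F$ have depth $\ell$ and orbit size less than $\binom nr$. Let $K,K'$ be complexes on $[n]$ with the same $R$-census, where $2R+1\ge3(2r+1)^{\ell+1}$. Suppose that $x(f)=\psi(\tp_1^K(f))$ and $x'(f)=\psi(\tp_1^{K'}(f))$ for one function $\psi$. Then $F(x)=F(x')$.
\end{proposition}

\begin{proof}
Let $\cO$ be the set of pairs $(\bu,\varepsilon)$, where $\bu$ is an injective $r$-tuple and $\varepsilon=\pm1$. The group $S_n$ acts transitively on $\cO$, multiplying $\varepsilon$ by the sign. The stabiliser of $(\bu,\varepsilon)$ consists of the even permutations fixing $\bu$. By the fact just quoted, every hidden orbit is an equivariant image of $\cO$, and so is every input orbit. Write $h_\alpha(\bu,\varepsilon)$ for the value of the corresponding coordinate in the orbit $\alpha$.

Define $R_j$ by $2R_j+1=3(2r+1)^j$, so that $R_0=1$ and $R_{j+1}=R_j+r(2R_j+1)$. We claim that in $H_j$ each $h_\alpha(\bu,\varepsilon)$ is a function of $\tp_{R_j}(\bu)$, and that the function is the same for both inputs. This holds for $j=0$ by hypothesis.

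Assume the claim for some $j<\ell$. A coordinate of the next affine map has the form
\[
b_\alpha+\sum_\gamma\ \sum_{(\bv,\eta)\in\cO}a_{\alpha\gamma}(\bu,\varepsilon,\bv,\eta)\,h_\gamma(\bv,\eta),
\]
with $S_n$-invariant coefficients $a_{\alpha\gamma}$. Since $h_\gamma$ does not depend on $\eta$, we may sum the coefficients over $\eta$. The result does not depend on $\varepsilon$, because some transposition fixes both $\bu$ and $\bv$. It therefore depends only on the equalities among the entries of $\bu\bv$. Each summand is now a function of $\tp_{R_j}(\bu\bv)$. By Lemma~\ref{lem:count}, the sum is a function of $\tp_{R_{j+1}}(\bu)$, the same for both inputs. Applying an activation preserves this, which proves the claim.

The output is an affine combination of sums over the orbits of $\cB_\ell$. These sums agree by Lemma~\ref{lem:count} with $\bu$ empty.
\end{proof}

\subsection{The lower bound}
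Combining locality with the topological results gives the main theorem.

\begin{theorem}\label{thm:lower}
Let $M$ and $M'$ be closed PL $d$-manifolds, oriented or not, with $\chi(M)=\chi(M')$. There is $c>0$ such that, for every large $n$, they have triangulations $T$ and $T'$ on $[n]$ with the following properties.
\begin{enumerate}
\item Let $t\ge d+1$ be an integer with $(5t)^{\ell+1}\le cn^{1/d}$. Then $F(x_T)=F(x_{T'})$ for every equivariant network $F$ of depth $\ell$ and orbit size at most $n^t$.
\item We have $P(x_T)=P(x_{T'})$ for every $S_n$-invariant polynomial $P$ of degree at most $cn^{1/d}$.
\end{enumerate}
If $M$ and $M'$ are smooth and, in the oriented setting, have the same Pontryagin numbers, then the vertex degrees can be bounded independently of $n$.
\end{theorem}

\begin{proof}
Remove an open ball from each manifold. By Theorem~\ref{thm:boundary} and Proposition~\ref{prop:amplify}, the complements have triangulations $W$ and $W'$ on $[n-1]$ with the same $R$-census, where $R\ge c_0n^{1/d}$ for a constant $c_0>0$. Form $T$ by coning $\partial W$ from the vertex $n$, and form $K$ by adding $n$ to $W$ as an isolated vertex. Define $T'$ and $K'$ in the same way. Then $\lambda_R(K)=\lambda_R(K')$.

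A facet of $T$ is either a facet of $W$, or the join of the isolated vertex with a ridge lying in exactly one facet of $W$. In the second case, that facet determines the orientation. Hence $x_T(f)$ is a function of $\tp_1^K(f)$, and the same function gives $x_{T'}$ from $K'$.

For (a), put $r=2t+1$, so that $2r+1\le5t$. Take $c\le\min(1,c_0/3)$. Then $r\le\sqrt n\le n/4$ and $\binom nr\ge(n/r)^r\ge n^{r/2}>n^t$. Also $3(2r+1)^{\ell+1}\le R$, so Proposition~\ref{prop:local} applies.

For (b), let $P$ have degree $k$ and average its monomials over $S_n$. This writes $P(x_T)$ as a linear combination of sums, over tuples of length $r\le k(d+1)$, of functions of their $1$-types. By Lemma~\ref{lem:count}, these sums agree for $K$ and $K'$ once $1+3k(d+1)\le R$. This holds after decreasing $c$.

For the last statement, apply Theorem~\ref{thm:closed} and Proposition~\ref{prop:amplify} to $M$ and $M'$ themselves, and take $K=T$ and $K'=T'$.
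\end{proof}

Part (b) applies in particular to the orbit-sum polynomials of \cite{Sha26} with scalar output. It holds whether or not their coefficients are shared between different values of $n$.

\subsection{A matching construction}
One ordered facet determines a canonical walk through a connected triangulation. A network can follow this walk quickly by composing $t$ stretches of it in each layer.

\begin{theorem}\label{thm:upper}
There is $C=C(d)$ with the following property. For every invariant $I$ of closed connected manifolds and all integers $n,t\ge2$, some equivariant network of size at most $n^{Ct}$ and depth at most $3+\lceil C\log n/\log t\rceil$ returns $I$ on all triangulations on $[n]$. All activations except the last are $\ReLU$, and only the last activation depends on $I$.
\end{theorem}

\begin{proof}
Call $f\in[n]^{d+1}$ a \emph{frame} if its entries form a facet. For $0\le i\le d$, let $f\cdot i$ be obtained by replacing the $i$th entry with the other vertex that completes the remaining entries to a facet. This defines a $(d+1)$-regular edge-coloured graph with at most $n^{d+1}$ vertices. The manifold is connected, so each component of this graph contains an ordering of every facet.

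Regular labelled graphs have universal traversal sequences of polynomial length \cite{AKLLR79}. So there is a word $w$ of length $q\le n^{O(1)}$, depending only on $n$ and $d$, such that the walk along $w$ from any frame of any such triangulation visits every facet.

For a contiguous subword $u$ of $w$, possibly empty, let $E_u(f,f')$ be $1$ if $f$ is a frame and $f'=f\cdot u$, and $0$ otherwise. For a single letter $i$ in the unoriented setting,
\[
E_i(f,f')=\ReLU\bigl(x_T(f)+x_T(f')+\one[f,f'\text{ differ exactly in position }i]-2\bigr).
\]
The indicator is an invariant bias. In the oriented setting, adjacent frames have opposite signs, so we add the two expressions obtained by using $\pm(x_T(f)-x_T(f'))$ in place of $x_T(f)+x_T(f')$. The empty word is handled in the same way. For a concatenation,
\[
E_{u_1\cdots u_t}(f_0,f_t)=\sum_{f_1,\dots,f_{t-1}}\ReLU\Bigl(\sum_{j=1}^tE_{u_j}(f_{j-1},f_j)-(t-1)\Bigr).
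\]
After $1+\lceil\log_tq\rceil$ layers, every $E_u$ is therefore an equivariant linear function of the current layer.

One more layer gives, for all prefixes $u,u'$ of $w$ and all positions $i,j$, the bit
\[
\sum_{f',f'':\,f'_i=f''_j}\ReLU\bigl(E_u(f,f')+E_{u'}(f,f'')-1\bigr).
\]
These bits record all equalities among the vertices met on the walk from $f$. When $f$ is a frame, they determine $T$ up to isomorphism. In the oriented setting we also carry along the bit $\ReLU(x_T(f))$, which fixes the orientation. Read the bits as the binary digits of an integer $z(f)$, which is zero exactly when $f$ is not a frame.

Let the last activation send $0$ to $0$, and send each nonzero code to the value of $I$ on the encoded triangulation divided by its number of frames. Summing over $f$ returns $I$. Each layer has $O(q^2)$ channels, indexed by tuples of length at most $(t+1)(d+1)$, which gives the size bound.
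\end{proof}

\subsection{The computable invariants}
Say that an invariant is computed \emph{on bounded degrees} if, for every bound on the vertex degrees, some sequence of networks computes it on the triangulations satisfying that bound.

\begin{corollary}\label{cor:classify}
Consider equivariant networks of polynomial size and depth $o(\log n)$.
\begin{enumerate}
\item They compute an invariant, oriented or not, if and only if it is a function of $\chi$.
\item They compute an invariant of smooth manifolds on bounded degrees if and only if it is a function of $\chi$ in the unoriented setting, or of $\chi$ and the Pontryagin numbers in the oriented setting.
\end{enumerate}
Whenever the invariant is computable in this way, depth three suffices.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:lower} with $t$ fixed.

To compute a function of $\chi$, use a first layer for the values $|x_T(f)|$. For each set $\tau$ of at most $d+1$ vertices, the second layer computes $\min(1,\sum_{f\supseteq\tau}|x_T(f)|)$, which indicates whether $\tau$ is a simplex. The third applies the required function to the alternating sum.

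With bounded degrees there are finitely many possible oriented links $L$. One layer tests, for every vertex $v$ and every injective placement of $L$, whether all facets of $v*L$ occur with the correct orientation. If they do, then $L$ is the whole link of $v$, since a $(d-1)$-sphere has no proper subcomplex which is a $(d-1)$-sphere. The census is thus a linear function of this layer, and so are $\chi$ and the Pontryagin numbers. Combine these integers using rationally independent weights, and apply one more activation.
\end{proof}

\section{Networks without equivariance}\label{sec:hard}

In this section manifolds are unoriented. Networks of constant depth and polynomial size, with $\ReLU$ activations and weights of polynomial bit length, are simulated by threshold circuits of constant depth and polynomial size \cite{Maa97}. The same holds for transformers of logarithmic precision \cite{MS23}. Such circuits define the non-uniform class $\mathsf{TC}^0$. Write $\mathsf L$ for logarithmic space.

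\subsection{Switching three necks}
We use one operation on manifolds, chosen so that a long computation can decide whether it is performed.

\begin{definition}
Let the boundary of a manifold $X$ consist of six copies $Y_1^\pm,Y_2^\pm,Y_3^\pm$ of a closed $(d-1)$-manifold $Y$. For $\pi\in S_3$, form $X_\pi$ by gluing each $Y_j^+$ to $Y^-_{\pi(j)}$. If $X_{\mathrm{id}}$ and $X_{(123)}$ are both connected, we say that they differ by a \emph{switch}.
\end{definition}

\begin{lemma}\label{lem:switch}
Two closed connected manifolds which are PL bordant and have the same Euler characteristic are joined by a sequence of switches.
\end{lemma}

\begin{proof}
Write $\approx$ for the equivalence relation generated by switches. For $1\le j\le d-1$, put $P_j=S^j\times S^{d-j}$. Since $P_j$ has an orientation-reversing homeomorphism, the operation $M\mapsto M\#P_j$ is well defined. It can be performed in the interior of $X$, so it induces a map $p_j$ on $\approx$-classes. These maps commute. Put $p=p_1$.

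\emph{Surgery of index one.} This turns $M$ into $M\#P_1$ or $M\#\widetilde P_1$, where $\widetilde P_1$ is the nonorientable $S^{d-1}$-bundle over the circle. The two results differ by a switch. To see this, cut $M\#P_1$ along a fibre sphere of $P_1$ and along both ends of a shell around a small ball. Identify the two ends with $S^{d-1}$ in ways which differ by a reflection. The switch removes the shell, closes the gap, and inserts the shell at the fibre sphere. The reflection extends over the small ball, so the result is $M\#\widetilde P_1$. Thus every surgery of index one acts on classes as $p$. For $d=2$, this switch and the classification of surfaces prove the lemma. Assume now that $d\ge3$.

\emph{Surgery of index $2\le i\le d-1$.} This replaces a copy of $A=S^{i-1}\times D^{d+1-i}$ in $M$ by $B=D^i\times S^{d-i}$, giving a connected manifold $M_1$. Using $S^d=A\cup B$, place two standard copies of $B$ in small balls away from $A$. Permuting the three pieces cyclically is a switch. It performs the surgery, and also replaces one standard $B$ by $A$, which adds a summand $A\cup A=P_{i-1}$. Therefore
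\[
M\approx M_1\#P_{i-1}.
\]
For a standard copy of $A$ we have $M_1=M\#P_i$, so $p_{i-1}p_i$ is the identity. Hence $p$ is invertible and $p_j=p^{(-1)^{j-1}}$. It follows that every surgery of index $i$ acts as $p^{(-1)^{i-1}}$. If $d$ is odd, then $P_1\cong P_{d-1}$ also gives $p^2=1$.

\emph{Surgery of index $d$.} If the result is connected, this reverses a surgery of index one. It acts as $p^{-1}$, which equals $p^{(-1)^{d-1}}$ for either parity of $d$.

Choose a connected bordism $W$ from $M$ to $M'$. It has a handle decomposition with indices $1,\dots,d$, in increasing order. Every level is connected: only a $d$-handle can disconnect a level, and no later handle could reconnect it. So the class of $M'$ is obtained from that of $M$ by applying $p^{-\chi(W,M)}$. If $d$ is even, then $2\chi(W,M)=\chi(M')-\chi(M)=0$. If $d$ is odd, we make $\chi(W,M)$ even by passing to $W\#\RP^{d+1}$ if necessary. In both cases $M\approx M'$.
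\end{proof}

\subsection{The dichotomy}
An invariant which changes under a switch can be used to follow paths in a graph.

\begin{theorem}\label{thm:hard}
Let $I$ be a $\{0,1\}$-valued invariant defined on all closed connected PL $d$-manifolds.
\begin{enumerate}
\item If $I$ is a function of $\chi$ and the unoriented PL bordism class, then for every bound on the vertex degrees it is computable in $\mathsf{TC}^0$.
\item Otherwise there is a bound on the vertex degrees for which computing $I$ is $\mathsf L$-hard under $\mathsf{AC}^0$ reductions.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The unoriented PL bordism class is determined by finitely many PL characteristic numbers modulo two \cite{BLP66}. By \cite{LR78}, each of them is a sum of local terms, where a term depends only on a neighbourhood of bounded radius and on the relative order of its vertices. Use the order of $[n]$. For bounded degrees there are finitely many ordered neighbourhoods, so each term is computable in $\mathsf{AC}^0$, and the sums and $\chi$ are computable in $\mathsf{TC}^0$. Together they take polynomially many values, so a table gives $I$.

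(b) By Lemma~\ref{lem:switch}, some switch has $I(X_{\mathrm{id}})\ne I(X_{(123)})$. Triangulate $X$ so that the six boundary copies carry the same triangulation of $Y$ and no edge joins two of them.

The following problem is $\mathsf L$-complete \cite{Ete97}. One is given the successor relation of a directed path through all nodes, together with two nodes $u$ and $v$, and must decide whether $u$ precedes $v$. After an $\mathsf{AC}^0$ transformation, we may assume that $u$, $v$, the first node $a$ and the last node $b$ are distinct and have fixed names.

Give every other node its own copy of $Y$, to serve as both its entrance and its exit. Let $Y_1^+,Y_2^+,Y_3^+$ be the exits of $a,u,v$, and let $Y_1^-,Y_2^-,Y_3^-$ be the entrances of $u,v,b$. For each arc, join the exit of its tail to the entrance of its head by a prism as in Lemma~\ref{lem:exchange}. Together with $X$, these prisms triangulate $X_{\mathrm{id}}$ if $u$ precedes $v$, and $X_{(123)}$ otherwise. The vertex set is fixed and the degrees are bounded. Each facet indicator is either a constant or one bit of the successor relation, so this is the required reduction.
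\end{proof}

\begin{example}
The manifolds $\RP^4$ and $\RP^2\times\RP^2$ both have $\chi=1$, and the number $w_1^4$ distinguishes them. On bounded degrees, $w_1^4$ is computed by ordinary networks of constant depth and polynomial size. By Theorem~\ref{thm:lower}, for a suitable degree bound, equivariant networks of any fixed depth $\ell$ need size $\exp(\Omega(n^{1/(4\ell+4)}))$ to compute it. This separation needs no complexity assumption.
\end{example}

\section{Scope and future directions}

\subsection*{Limitations}
Theorem~\ref{thm:closed} assumes smoothness, which is a restriction only for $d\ge8$. For general closed PL manifolds, Lemmas~\ref{lem:surgery} and~\ref{lem:realise} show that equal Euler characteristic and equal PL bordism class are sufficient for a common census. We do not know whether vertex links detect any of the additional torsion in PL bordism. This affects only the equivariant statements about bounded degrees.

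The constant in Theorem~\ref{thm:lower} depends on the manifolds, and we do not claim that the exponent $1/d$ is optimal. The last activation in Theorem~\ref{thm:upper} is a table which may have exponentially many entries. That theorem shows that logarithmic depth removes the obstruction caused by equivariance; it is not an efficient algorithm for recognising manifolds. Theorem~\ref{thm:hard}(b) gives a circuit lower bound only if $\mathsf L\not\subseteq\mathsf{TC}^0$.

\subsection*{Constructing architectures}
No rule for transferring features between triangulations can make a network of fixed depth and polynomial size in our model compute an invariant beyond $\chi$ on all triangulations. An architecture which aims further needs a number of rounds that grows with the input, or some global operation such as solving a linear system. It remains open which invariants can be predicted at constant depth on most triangulations drawn from a natural random model.

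\appendix

\section{Supplementary proofs}\label{app:proofs}

\subsection{The oriented case of Proposition~\ref{prop:ideal}}\label{app:wall}
We recall Wall's description of the torsion. Let $\cW_*$ be the algebra of unoriented bordism classes represented by manifolds $N$ for which $w_1(N)$ is pulled back from the generator by a smooth map $g:N\to S^1$. A regular fibre $V$ of $g$ is oriented as one side of $N$ cut along $V$, and $\partial[N]=[V]$ defines an additive map $\cW_{*+1}\to\Omega_*$. We use two results of \cite{Wal60}, where the first also relies on the absence of odd torsion \cite{Mil60}.
\begin{enumerate}
\item The image of $\partial$ is the torsion subgroup of $\Omega_*$.
\item The algebra $\cW_*$ is generated by orientable manifolds and by manifolds
\[
Q(m,k)=B_m\rtimes\CP^k,\qquad m\text{ odd},\quad k\ge2\text{ even}.
\]
Here $B_m$ is the mapping torus of a reflection of $\RP^m$, its double cover is the mapping torus of a reflection of $S^m$, and the involution of $\CP^k$ is complex conjugation.
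\end{enumerate}

\begin{proof}
The manifolds $B\rtimes Z$ and $B\times Z$ have a common oriented double cover, and hence the same Pontryagin numbers. So $J$ consists of torsion classes.

We prove the converse by induction on the dimension. The map $\partial$ vanishes on orientable manifolds. By (a) and (b), it therefore suffices to show that $\partial[Q(m,k)\times N]\in J$ for every $N$ as above.

The manifold $Q(m,k)\times N$ is a $\CP^k$-bundle over $B_m\times N$. Since $k$ is even, conjugation preserves the orientation of the fibre. So $w_1$ of the total space is pulled back from $w_1(B_m\times N)$, which in turn comes from a map to $S^1$. Let $V\subseteq B_m\times N$ be a regular fibre of this map. Then $\partial[Q(m,k)\times N]$ is represented by the restriction of the bundle to $V$, and so
\[
\partial[Q(m,k)\times N]=[V\rtimes\CP^k]\equiv[V]\,[\CP^k]\pmod J.
\]
The class $[V]=\partial[B_m\times N]$ is torsion and has smaller dimension. It lies in $J$ by induction, and $J$ is an ideal.
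\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}
\begin{proof}
Call two vertices \emph{near} if their distance is at most $2R+1$. A shortest path between near vertices lies in the union of their $R$-neighbourhoods. So $\theta$ records which entries of $\bu\bv$ are near.

Use this to divide the positions into blocks. One block contains all of $\bu$ and every position joined to $\bu$ by a chain of near entries. The other blocks are the remaining connected components under nearness. The $R$-neighbourhoods of vertices which are not near are disjoint, and no edge joins them. Hence $\tp_R(\bu\bv)=\theta$ exactly when each block has the $R$-type prescribed by $\theta$ and no two entries in different blocks are near.

Write the last condition as a product of factors $1-\one[\text{near}]$, and expand it. Each term requires certain pairs to be near, which merges the blocks into clusters, and imposes no condition between clusters. Its sum over $\bv$ is therefore a product with one factor for each cluster.

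In the cluster containing $\bu$, all entries must lie within distance $r(2R+1)$ of $\bu$. Their $R$-neighbourhoods lie within distance $R'$ of $\bu$, so this factor is determined by $\tp_{R'}(\bu)$. In any other cluster, the same holds with the first entry in place of $\bu$. Summing over that entry shows that the factor is determined by the $R'$-census. All factors thus agree for $K$ and $K'$.
\end{proof}

\end{document}
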